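# Identifiability of Grouped Causal Representations Made Simple by Slicing the Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks the causally related variables behind nonlinearly mixed observations. Morioka and Hyvärinen showed that these variables are identifiable, up to permutation and variable-wise transformations, when the observations come in known groups that interact through a pairwise potential. Their proof uses third derivatives of the log-density and a rank computation for a block matrix. Here we give a short proof that uses one mixed second derivative and the fact that non-parallel coordinate slices of a box intersect. It establishes the theorem at full strength, and under weaker hypotheses: the assumptions on asymmetry and on third derivatives can be dropped, $C^1$ mixing suffices, and non-factorizability is needed only globally. The same argument gives their alternative identifiability condition and applies to their estimator.

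## 1. Introduction

CRL aims to recover latent variables, and the causal relations among them, from observations that mix these variables in an unknown way (Schölkopf et al., 2021). Some structure has to be assumed, since even independent variables cannot be recovered from a general nonlinear mixture (Hyvärinen & Pajunen, 1999).

Morioka & Hyvärinen (2024), hereafter MH, found a structure that needs no interventions, labels or time ordering. The latent variables form groups, each group is mixed separately, and different groups interact pairwise. Their main result (MH, Theorem 1) states that the individual latent variables are then identifiable, provided the graph and the pair potential are nondegenerate.

Their proof differentiates the log-density three times. For a group of $d$ variables, this gives a linear system in $2d$ unknowns, made of second derivatives and products of first derivatives of the change of coordinates. A separate lemma shows that a block matrix of derivatives of the true potential has rank $2d$, with three cases according to whether a variable has parents, children or both. A further matrix identity carries this rank over to the competing model.

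Here we show that none of these rank computations is needed. One mixed derivative and the assumption on the graph already give a separate equation for each latent variable. That equation says that a certain subspace, of dimension at most one, is constant along coordinate slices of the competing latent space. If the variable depended on two coordinates, the slices would cross and the subspace would be constant everywhere, which the assumption on the potential forbids. The complete proof is in Supplementary Material A. It uses only elementary calculus and linear algebra, and no earlier identifiability result.

## 2. Related Works

The proof of MH follows a scheme from nonlinear independent component analysis, in which $2d$ vectors of first and second derivatives are required to be linearly independent (Hyvärinen et al., 2019). Conditions of this type also appear in Lachapelle et al. (2023) and Yamada et al. (2026). One could treat the other groups as an auxiliary variable and appeal to that scheme, but verifying its hypothesis is exactly the rank lemma of MH. Later component-wise results for multimodal data (Sun et al., 2025; Benhamza et al., 2026) rest on sparsity assumptions, which MH do not make. We know of no proof of their theorem other than the original one.

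Several of our ingredients are borrowed. Removing Jacobian terms by a cross-derivative is standard (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; Schell & Oberhauser, 2023), and it is also the first step of MH. Giving all variables outside a group one common value, so that the adjacency matrix factors out, comes from the proof of their Lemma 2. Inverting a coefficient matrix first, and then studying one latent variable at a time, follows the treatment of exponential families by Khemakhem et al. (2020). Their Theorem 3, which needs only first derivatives when the sufficient statistics are non-monotonic, is a precursor of the case $A=0$ in our Lemma 1. That lemma is also a relative of the classical uniqueness of additive representations up to affine maps (Debreu, 1960; Aczél, 1966). Our contribution is the slice argument, and the observation that it replaces all the higher-order analysis.

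## 3. Model Definition

We recall the model of MH. Throughout, $I$ is an interval with nonempty interior, and a *box* is a product of such intervals. Derivatives at endpoints are one-sided.

**Observation Model.** There are $M\ge2$ groups of latent variables $\mathbf s^m\in I^{d_m}$, observed through

$$
\mathbf x=[\mathbf x^1,\dots,\mathbf x^M]=[\mathbf f^1(\mathbf s^1),\dots,\mathbf f^M(\mathbf s^M)]. \tag{1}
$$

Each $\mathbf f^m$ is a $C^1$ diffeomorphism from $I^{d_m}$ onto the observation space $\mathcal X^m\subset\mathbb R^{d_m}$. MH require $C^2$.

**Causally Structured Latent Variable.** On the box $\prod_m I^{d_m}$, the latent density is

$$
p(\mathbf s)\propto\exp\Big(\sum_m\bar\phi^m(\mathbf s^m)+\Phi(\mathbf s)\Big),
\qquad
\Phi(\mathbf s)=\sum_{m\ne m'}\sum_{a,b}\lambda^{mm'}_{ab}\,\phi(s^m_a,s^{m'}_b). \tag{2}
$$

The within-group potentials $\bar\phi^m$ are arbitrary real-valued measurable functions. The pair potential $\phi$ is $C^2$, and $\lambda^{mm'}_{ab}$ is the weight of the edge $s^m_a\to s^{m'}_b$.

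**Identifiability.** Consider a second model of the form (1)–(2) on the same observation spaces. It has its own interval, mixing functions, weights and potentials, all marked with a tilde. Group $m$ is *identifiable* if, whenever the two models give the same distribution of $\mathbf x$, the map $\mathbf u=(\mathbf f^m)^{-1}\circ\tilde{\mathbf f}^m$ satisfies

$$
u_a(\mathbf y)=k_a(y_{\sigma(a)}),\qquad a=1,\dots,d_m, \tag{3}
$$

for a permutation $\sigma$ and invertible scalar functions $k_a$. The assumptions below are imposed on the true model only.

## 4. Identifiability of Representation Learning

Fix a group $m$. Let $a$ index its variables, and let $b$ index all variables of the other groups. We abbreviate the weights of $a\to b$ and $b\to a$ to $\lambda_{ab}$ and $\lambda_{ba}$, and form the row vectors

$$
\boldsymbol\ell_a^{\rm out}=(\lambda_{ab})_b,\qquad \boldsymbol\ell_a^{\rm in}=(\lambda_{ba})_b .
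$$

These are the $2d_m$ rows of the matrix $\bar{\mathbf L}^m$ of MH. Write $q=\partial_1\partial_2\phi$, which is their $\phi^{12}$. It defines two maps from $I$ into the vector space of functions on $I$:

$$
K^{\rm out}(s)=q(s,\cdot),\qquad K^{\rm in}(s)=q(\cdot,s).
$$

(**Varying**) We call a map $K$ from an interval into a real vector space *varying* if

- (i) $K$ does not vanish identically on any nonempty open subinterval, and
- (ii) the subspace $\mathbb RK(s)$, which is a line or $\{0\}$, is not the same for all $s$.

The following is Theorem 1 of MH together with a strengthening. It is proven in Supplementary Material A.

**Theorem 1.** *Let the data follow Eqs. 1 and 2, and suppose:*

- **A1** *(Nondegeneracy of the graph) For each $a$, at least one of $\boldsymbol\ell_a^{\rm out},\boldsymbol\ell_a^{\rm in}$ is nonzero. The nonzero rows among these $2d_m$ rows are linearly independent.*
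- **A2** *(Causal function) None of $q,\partial_1q,\partial_2q$ vanishes identically on a nonempty open set. For each nonempty open $B\subset I$, there are $z_1\ne z_2$ in $I$ such that none of the identities*

$$
q(s,z_1)=c_1q(s,z_2),\qquad q(z_1,s)=c_2q(z_2,s),\qquad q(s,z_1)=c_3q(z_1,s) \tag{4}
$$

*holds for all $s\in B$, whatever the constants $c_1,c_2,c_3$.*

*Then group $m$ is identifiable. This remains true if A2 is replaced by the weaker assumption*

- **A2°** *Both $K^{\rm out}$ and $K^{\rm in}$ are varying.*

As in MH, the theorem applies to each group that satisfies A1, regardless of the other groups.

Assumption A2 implies A2°. Indeed, (i) holds for both maps because $q$ does not vanish on an open set. For any single $B$, the failure of the first two identities in Eq. 4 gives $K^{\rm in}(z_1)\notin\mathbb RK^{\rm in}(z_2)$ and $K^{\rm out}(z_1)\notin\mathbb RK^{\rm out}(z_2)$, hence (ii). The converse is false: the symmetric potential $\phi(x,y)=\cos(x-y)$ satisfies A2° but not A2.

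In A2, each of the three identities is required to fail, which is how MH use the assumption. It would not be enough for just one or two of them to fail. Supplementary Material B gives an example of this, and also derives the alternative identifiability condition of MH.

## 5. Representation Learning Algorithm

The estimator of MH, called G-CaRL, uses logistic regression to distinguish samples of $\mathbf x$ from equally many samples whose groups have been shuffled independently. Its regression function is

$$
r(\mathbf x)=c+\sum_m\bar\psi^m(\mathbf h^m(\mathbf x^m))+\sum_{m\ne m'}\sum_{a,b}w^{mm'}_{ab}\,\psi\big(h^m_a(\mathbf x^m),h^{m'}_b(\mathbf x^{m'})\big). \tag{5}
$$

Our argument gives the following version of their consistency theorem, proven in Supplementary Material C.

**Theorem 2.** *Let the data follow Eqs. 1 and 2 with A1 and A2°, and suppose:*

- **B1** *(Learning) The function $r$ minimizes the population logistic loss over all measurable functions.*
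- **B2** *(Regularity) The maps $\mathbf h^1,\dots,\mathbf h^M$ are $C^1$ diffeomorphisms onto their images, and $\psi$ is $C^2$.*
- **B3** *(Range) Either $\mathbf h^m(\mathcal X^m)$ is a box, or $K^{\rm out}$ and $K^{\rm in}$ are varying on every nonempty open subinterval of $I$.*

*Then $\mathbf h^m(\mathbf x^m)$ equals $\mathbf s^m$ up to a permutation and invertible scalar functions.*

Assumption B1 expresses the limit of infinite data and universal approximation. The second alternative in B3 follows from A2 when neither $q(\cdot,z_2)$ nor $q(z_2,\cdot)$ vanishes identically on $B$. MH assume this implicitly, since their Lemma 2 divides by these functions. Theorem 1 needs no such proviso.

## 6. Discussion

The proof gives each hypothesis a single role. The rank condition on the graph separates the latent variables from one another, and the variation of the potential ties each of them to one coordinate. Variables with parents, with children, or with both are all handled by the same argument.

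Asymmetry of the potential is not needed in Theorem 1. It remains essential for orienting edges, because a symmetric $\phi$ makes the density depend on the weights only through $\lambda_{ab}+\lambda_{ba}$. Recovery of the graph is a separate result with additional hypotheses (MH, Theorem 3), and we do not treat it here.

## 7. Conclusion

The identifiability theorem of Morioka and Hyvärinen follows from one mixed derivative, one use of linear independence, and an elementary lemma about slices of a box. This proof removes the third derivatives and block-matrix rank computations of the original, along with the assumptions that served only those computations.

---

# Supplementary Materials

## A. Proof of Theorem 1

*Proof.* Since A2 implies A2° (Section 4), we assume only A1 and A2°. As coordinates on the observation space, take the second model's latent variables $\mathbf y\in Y=\tilde I^{d_m}$ for group $m$, and the true latent variables $\mathbf t=(t_b)_b$ for the other groups. The true latent vector is then $(\mathbf u(\mathbf y),\mathbf t)$. That of the second model is $(\mathbf y,\mathbf v(\mathbf t))$ for a $C^1$ map $\mathbf v$.

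**One Mixed Derivative.** Equate the two log-densities of $\mathbf x$. Every log-Jacobian and every within-group potential involves a single group, so the function

$$
D(\mathbf y,\mathbf t)=\Phi(\mathbf u(\mathbf y),\mathbf t)-\tilde\Phi(\mathbf y,\mathbf v(\mathbf t)) \tag{6}
$$

is almost everywhere the sum of a function of $\mathbf y$ and a function of $\mathbf t$. Hence $D(\mathbf y,\mathbf t)-D(\mathbf y,\mathbf t')-D(\mathbf y',\mathbf t)+D(\mathbf y',\mathbf t')$ vanishes almost everywhere, and by continuity everywhere. Thus $\partial_{y_i}\partial_{t_b}D=0$.

Each term of $\tilde\Phi(\mathbf y,\mathbf v(\mathbf t))$ contains at most one coordinate of $\mathbf y$. Its derivative $\partial_{y_i}\partial_{t_b}$ therefore depends only on $(y_i,\mathbf t)$, and so does

$$
\partial_{y_i}\partial_{t_b}\Phi(\mathbf u(\mathbf y),\mathbf t)=\sum_a\big[\lambda_{ab}\,q(u_a(\mathbf y),t_b)+\lambda_{ba}\,q(t_b,u_a(\mathbf y))\big]\,\partial_iu_a(\mathbf y). \tag{7}
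$$

**One Variable at a Time.** Set $\mathbf t=(z,\dots,z)$ with $z\in I$, and collect Eq. 7 over $b$. The resulting row vector

$$
\sum_a q(u_a(\mathbf y),z)\,\partial_iu_a(\mathbf y)\,\boldsymbol\ell_a^{\rm out}+\sum_a q(z,u_a(\mathbf y))\,\partial_iu_a(\mathbf y)\,\boldsymbol\ell_a^{\rm in}
$$

depends only on $(y_i,z)$. The nonzero rows are linearly independent by A1, so the coefficient of each nonzero row also depends only on $(y_i,z)$. Given $a$, choose one of its two rows that is nonzero, and let $K$ be $K^{\rm out}$ or $K^{\rm in}$ accordingly. Then

$$
K(u_a(\mathbf y))\,\partial_iu_a(\mathbf y)\quad\text{depends only on }y_i,\qquad\text{for every } i. \tag{8}
$$

Since $\mathbf u$ is a diffeomorphism onto $I^{d_m}$, the function $u_a$ maps $Y$ onto $I$ and its gradient never vanishes. Lemma 1 below gives $u_a(\mathbf y)=k_a(y_{\sigma(a)})$ for some index $\sigma(a)$. The Jacobian of $\mathbf u$ is invertible, so $\sigma$ is a permutation and $k_a'$ never vanishes. Each $k_a$ is therefore strictly monotone, which proves Eq. 3. ∎

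**Lemma 1.** *Let $u$ be a $C^1$ function from a box $Y$ onto an interval $J$, with nowhere vanishing gradient, and let $K$ be varying on $J$. If $K(u(\mathbf y))\,\partial_iu(\mathbf y)$ depends only on $y_i$ for every $i$, then $u$ is a function of a single coordinate.*

*Proof.* A *slice in direction $i$* is a nonempty set $H=\{\mathbf y\in Y:y_i=c\}$. Call it *active* if its relatively open subset $E=\{\mathbf y\in H:\partial_iu(\mathbf y)\ne0\}$ is nonempty. The active slices cover $Y$, because $\nabla u\neq0$.

On an active slice, $K(u)\,\partial_iu$ has a constant value $A$. We claim that $E=H$, so that $\mathbb RK(u)=\mathbb RA$ is constant on $H$. This is clear if $A\ne0$. If $A=0$, then $K(u)=0$ on $E$, so $u|_E$ is locally constant by (i) and the intermediate value theorem. The derivatives $\partial_ju$ with $j\ne i$ then vanish on $E$, and hence on its closure in $H$. As $\nabla u\ne0$, this closure lies in $E$. Thus $E$ is open and closed in the connected set $H$, and $E=H$.

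Now suppose that two active slices have different directions. Since $Y$ is a box, they intersect, and every other slice meets at least one of them. Then $\mathbb RK(u)$ is constant on all of $Y$, contradicting (ii). So all active slices have the same direction $i$, which means that $\partial_ju\equiv0$ for every $j\ne i$. ∎

## B. Alternative Identifiability Condition of Theorem 1

If every variable of the group has both an outgoing and an incoming inter-group edge, factorizable potentials can be allowed.

**Proposition 1.** *Let the data follow Eqs. 1 and 2, and suppose:*

- **A′1** *(Nondegeneracy of the graph) All $2d_m$ rows $\boldsymbol\ell_a^{\rm out},\boldsymbol\ell_a^{\rm in}$ are linearly independent.*
- **A′2** *(Causal function) The function $q$ is not symmetric, and does not vanish identically on any nonempty open set.*

*Then group $m$ is identifiable.*

This contains Proposition 1 of MH, because each of its two alternatives excludes a symmetric $q$. The first does so explicitly. The second requires exactly one of $\partial_1q,\partial_2q$ to vanish identically, whereas symmetry gives $\partial_1q(x,y)=\partial_2q(y,x)$.

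*Proof.* Both rows of each variable are nonzero, so Eq. 8 holds for the pair $K=(K^{\rm out},K^{\rm in})$. This map satisfies (i). If it failed (ii), there would be functions $\alpha,\beta,\gamma$, with $\alpha$ nowhere zero, such that $q(s,z)=\alpha(s)\beta(z)$ and $q(z,s)=\alpha(s)\gamma(z)$. Setting $s=z$ gives $\beta=\gamma$, so $q$ would be symmetric. Hence $K$ is varying, and the proof ends as in Supplementary Material A. ∎

**Illustrative Example.** Under A1 alone, asymmetry does not suffice. Take two groups $\mathbf s,\mathbf t\in\mathbb R^2$, the potential $\phi(x,y)=y^2\sinh x$, and

$$
p(\mathbf s,\mathbf t)\propto\exp\sum_{a=1}^2\big(-\sinh^2s_a-t_a^4+\phi(s_a,t_a)\big).
$$

Here A1 holds and $q(x,y)=2y\cosh x$. With $z_1=1$ and $z_2=0$, every requirement of A2 is met except that the second identity in Eq. 4 holds.

Let $\mathbf R$ be the rotation by $\pi/4$, and define $\mathbf y$ by $\sinh\mathbf y=\mathbf R\sinh\mathbf s$, with $\sinh$ acting entrywise. This is a diffeomorphism of $\mathbb R^2$, and

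$$
\sum_b\phi(s_b,t_b)=\sum_{a,b}R_{ab}\,\phi(y_a,t_b).
$$

So $(\mathbf y,\mathbf t)$ also follows Eq. 2, with the log-Jacobian absorbed into the within-group potential. The first group is therefore not identifiable.

## C. Proof of Theorem 2

*Proof.* For $P,Q>0$, the function $r\mapsto P\log(1+e^{-r})+Q\log(1+e^r)$ has its unique minimum at $\log(P/Q)$. By B1, $r(\mathbf x)$ therefore equals, almost everywhere, the log-density of $\mathbf x$ minus the sum of the marginal log-densities of the groups. Put $\mathbf y=\mathbf h^m(\mathbf x^m)$ and $\mathbf u=(\mathbf h^m\circ\mathbf f^m)^{-1}$, and let $\tilde\Phi$ be the pairwise sum in Eq. 5. Then $D$ in Eq. 6 is again almost everywhere a function of $\mathbf y$ plus a function of $\mathbf t$.

The derivation of Eq. 8 did not use the shape of $Y$, so Eq. 8 holds on $Y=\mathbf h^m(\mathcal X^m)$. If $Y$ is a box, we conclude as before.

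Otherwise, B3 lets us apply Lemma 1 to $u_a$ on each open box $Y'\subset Y$, with $J=u_a(Y')$. The Jacobian of $\mathbf u$ then has exactly one nonzero entry in each row and column at every interior point, and by continuity and invertibility at every point. The same holds for the inverse map $\mathbf h^m\circ\mathbf f^m$. The positions of its nonzero Jacobian entries are locally constant, hence constant on the box $I^{d_m}$. Each of its components is therefore a strictly monotone function of a single latent variable, and different components use different variables. ∎
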